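\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The size of honest confidence sets for bounded low rank matrices\\ when the noise level is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $m\times m$ matrix with bounded entries is observed at about $D$ random positions per row, with noise of unknown variance. We ask how small a confidence set can be at rank $k_0$ if it has to cover every matrix of rank $k$. Carpentier, Klopp, L\"offler and Nickl bounded the normalised squared Frobenius diameter from below by $\sqrt k/D$ and asked whether this is tight. For $k\le m^{1/32}$ and $D\le m^{1/4}$ we show that the optimal value, capped at one, is
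$$\frac{k_0}{D}+\min\Big\{\frac{\sqrt{kk_0}}{D},\ \frac{\sqrt k}{D^{3/4}}+\frac1{\log m}\Big\}$$
up to a factor $k^{o(1)}$. The rate $D^{-3/4}$ and the plateau at $1/\log m$ are caused by the bound on the entries. They make adaptation possible in a range where $k/k_0$ is a power of $k$.
\end{abstract}

\section{Introduction}
In the \emph{Bernoulli model} of matrix completion, the data on a matrix $M\in\mathbb R^{m\times m}$ are the pairs $(B_{ij},Y_{ij})$ with
\begin{equation}\label{model}
Y_{ij}=B_{ij}(M_{ij}+\epsilon_{ij}),\qquad 1\le i,j\le m.
\end{equation}
The $B_{ij}$ are i.i.d.\ Bernoulli variables with mean $p=n/m^2$, independent of the errors $\epsilon_{ij}$. We write $D=n/m$ for the mean number of observations in a row. If $M$ has bounded entries and rank $k_0$, the minimax order of $m^{-2}\|\hat M-M\|_F^2$ is $k_0/D$ \cite{KLT,Klopp}. A confidence set that is valid up to rank $k$ is called adaptive if it has this size whenever the rank is only $k_0$.

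Carpentier, Klopp, L\"offler and Nickl \cite{CKLN} proved that adaptive sets exist if the error variance is known; see also \cite{CKL}. For unknown variance and $k\le m^{1/3}$ they proved a lower bound of order $\sqrt k/D$. This excludes adaptation when $k_0=o(\sqrt k)$, and they left its tightness open. Later inference procedures such as \cite{CFMY} assume incoherence and large singular values, so they do not address this question. We know of no published improvement of the bound.

We determine the optimal size up to a factor $k^{o(1)}$, in the range given in the abstract. The order $\sqrt k/D$ is correct when $k_0$ is bounded. In general, the price of not knowing the variance takes one of three forms: $\sqrt{kk_0}/D$, $\sqrt k/D^{3/4}$, or $1/\log m$.

The first form arises because $k$ very small singular values can be hidden behind $k_0$ larger ones. This works with generic singular vectors, but then the entries are nearly Gaussian, and they stay bounded only if their variance is $O(1/\log m)$. Above that level boundedness is a real restriction. We show that it forces a part of the matrix to have a short description (Theorem \ref{thm:structure}), which can be found with far fewer observations than completion requires. A construction with exactly bounded entries shows that the resulting exponents are optimal.

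Several tools are borrowed. Offsetting a signal by lowering the noise variance is the idea of \cite{CKLN}. Moment matching goes back to \cite{LNS} and was applied to singular values in \cite{TV}. Cycle statistics estimate Schatten norms in \cite{KV,KO}. Conditioned second moments and the role of cycles in likelihood ratios are familiar from block models \cite{BMNN}, and cumulants indexed by graphs appear in \cite{SW}. Decomposing a measure through a Gaussian channel is due to Eldan \cite{Eldan} and El Alaoui and Montanari \cite{EM}. Lemma \ref{lem:residual} adapts Pisier's logarithmic bound on the $K$-convexity constant \cite{Pisier}, using the replica calculus of spin glass theory \cite{Tal}.

Section \ref{sec:main} contains the statistical results and Section \ref{sec:str} the structure theorem. Section \ref{sec:concl} lists what remains open. Proofs are in Sections \ref{sec:proofs} and \ref{sec:aux}.

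\subsection{Notation \& assumptions}
We use the noise class and the parameter spaces of \cite{CKLN}.
\begin{Assumption}\label{ass}
The $\epsilon_{ij}$ are independent and centred, with a common unknown variance $\sigma^2$, and $|\epsilon_{ij}|\le U$ for a known $U\ge2$.
\end{Assumption}
The operator, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The Frobenius diameter of a set $S$ is $|S|_F$. For a known $a>0$ let
$$\A(a,k)=\{M\in\mathbb R^{m\times m}:\ \|M\|_\infty\le a,\ \operatorname{rank}M\le k\}.$$
Positions $\iota=(i,j)$ are also viewed as edges of the complete bipartite graph $K_{m,m}$. For an orthogonal projection $P$ we put $P^\perp=I-P$. The total variation norm of a signed measure is $\|\cdot\|_1$. The constants $c,C$ may change from line to line. They depend at most on $a,U$ and on the parameters $\alpha,\delta$ below.

\section{Bernoulli model with unknown error variance}\label{sec:main}
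\subsection{The optimal diameter}
\begin{Definition}
Fix $\alpha\in(0,1/3)$. Let $\mathcal R=\mathcal R(m,D,k_0,k)$ be the infimum of all $t$ for which some, possibly randomised, set $C_n\subset\A(a,k)$ satisfies
$$\inf_{M\in\A(a,k)}\PP_M(M\in C_n)\ge1-\alpha,\qquad \sup_{M\in\A(a,k_0)}\PP_M(|C_n|_F^2>m^2t)\le\alpha$$
under every error distribution allowed by Assumption \ref{ass}.
\end{Definition}

\begin{Theorem}\label{thm:main}
Let $\delta\in(0,1)$. Suppose that $m\ge C$, $2\le k\le m^{1/32}$, $1\le k_0\le k$ and $1\le D\le m^{1/4}$. Then
\begin{align}
\mathcal R&\ge c\min\Big\{1,\ \frac{k_0}D+\min\Big(\frac{\sqrt{kk_0}}{D\log^2(ek_0)},\ \frac{\sqrt k}{D^{3/4}\log^2(ek_0)}+\frac1{\log m}\Big)\Big\},\label{lower}\\
\mathcal R&\le C\min\Big\{1,\ \frac{k_0}D+\min\Big(\frac{\sqrt{kk_0}}{D},\ \frac{k^{1/2+\delta}}{D^{3/4}}+\Big(\frac{\log k}{\log m}\Big)^{1-\delta}\Big)\Big\}.\label{upper}
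\end{align}
The lower bound holds for all $1\le D\le m$. The upper bound does not need the error variances to be equal.
\end{Theorem}

The ratio of the two bounds is at most $Ck^{2\delta}$. This is clear if $\log m\le k$. If $\log m>k$ and $D\le k^2$, the last term of \eqref{upper} is at most $k^{\delta-1}\log k$, while $\sqrt kD^{-3/4}\ge1/k$. If $D>k^2$, both inner minima are attained by their first argument.

\begin{Corollary}\label{cor}
Consider a sequence of problems satisfying the conditions of Theorem \ref{thm:main}, with $m\to\infty$ and $\delta$ fixed.
\begin{itemize}
\item[(i)] If $k_0$ is bounded, then $\mathcal R\asymp\min(1,\sqrt k/D)$.
\item[(ii)] Let $\log k=o(\log m)$. Then $\mathcal R\to0$ if $D\gg k_0+\min(\sqrt{kk_0},k^{2/3+\delta})$, and only if $D\gg k_0+\min(\sqrt{kk_0},k^{2/3})/\log^3(ek_0)$.
\item[(iii)] Honest and adaptive confidence sets in the sense of \cite{CKLN} exist if
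$$k_0\ge k^{1/2+\delta}D^{1/4}+D(\log k/\log m)^{1-\delta}.$$
When $k\to\infty$, $k_0\le k^{1-\delta}$ and $k_0=o(D)$, they exist only if $k_0\gtrsim \sqrt kD^{1/4}/\log^2k+D/\log m$.
\end{itemize}
\end{Corollary}

All three statements are read off from \eqref{lower} and \eqref{upper}. Adaptivity in \cite{CKLN} also requires squared diameter $O(m^2k/D)$ on $\A(a,k)$. For this, construct $C_n$ at level $\alpha/2$ and intersect it with a ball of that size around the estimator \eqref{pilot}, computed with $k$ in place of $k_0$.

For example, let $D=k$ and $k_0=\lceil k^{4/5}\rceil$, with $k\to\infty$. By (iii), adaptation is possible if $\log m\ge k^{1/4}$, and impossible if $\log m=o(k^{1/5})$.

\subsection{A lower bound for testing}
The bound \eqref{lower} comes from the following strengthening of the testing theorem of \cite{CKLN}.

\begin{Theorem}\label{thm:test}
Let $2\le k\le m^{1/32}$, $0\le k_0\le k/16$ and $1\le D\le m$. Take either
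$$\text{(a)}\ \ b=1,\ N=1\vee\min(k_0,\sqrt D),\qquad\text{or}\qquad\text{(b)}\ \ b=\frac1{\log m},\ N=1\vee\min\Big(k_0,\frac D{\log m}\Big),$$
and put $\psi=\min\{b,\sqrt{kN}/(D\log^2(eN))\}$. For every $0<v\le v_0(a)$ there is $\sigma_1^2\in[1-v\psi,1-v\psi/8]$ such that the two maximal error probabilities of any test of
$$H_0:M\in\A(a,k_0),\ \sigma=1\quad\text{vs}\quad H_1:M\in\A(a,k),\ \|M-\A(a,k_0)\|_F^2\ge\frac{v\psi m^2}{32},\ \sigma=\sigma_1$$
have sum at least $1-Cv^2-o(1)$. The term $o(1)$ is uniform as $m\to\infty$.
\end{Theorem}

The order obtained in \cite{CKLN} corresponds to $N=1$.

\section{Bounded low rank matrices}\label{sec:str}
Approximating a bounded matrix of rank $k$ can take of order $k$ bits per row. The next theorem shows that fewer bits suffice once a subspace is removed on each side. The two subspaces cost $H_1$ per row and the remainder costs $H_2$, and only the product $H_1H_2$ has to be large.

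\begin{Theorem}\label{thm:structure}
For $\delta\in(0,1)$ there is $C_\delta$ with the following property. Suppose that $m>k\ge C_\delta$ and
$$\max\Big\{\frac1k,\ C_\delta\Big(\frac{\log k}{\log m}\Big)^{1-\delta}\Big\}\le\eps\le1,\qquad 1\le H_1\le H_2,\qquad H_1H_2\ge\frac{k^{1+\delta}}{\eps}.$$
Then there are a family $\mathcal P$ of at most $e^{5mH_1}$ pairs of orthogonal projections of rank at most $k$, and a family $\mathcal G$ of at most $e^{5mH_2}$ matrices, such that every $\Delta\in\A(1,k)$ with $\|\Delta\|_F^2\ge\eps m^2$ satisfies
$$\|P^\perp(\Delta-G)Q^\perp\|_F\le\tfrac12\|\Delta\|_F\qquad\text{for some }(P,Q)\in\mathcal P,\ G\in\mathcal G.$$
\end{Theorem}

We shall test $\|\Delta Q\|_F^2/m^2$ uniformly over $\mathcal P$ with accuracy about $\sqrt{kH_1}/D$, and the contribution of $\mathcal G$ with accuracy $H_2/D$. Setting both equal to $\eps$, with $H_1H_2\approx k/\eps$, gives $\eps\approx\sqrt kD^{-3/4}$.

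\section{Conclusions}\label{sec:concl}
The bound on the entries is often treated as a technical condition in matrix completion. For confidence sets with unknown variance it changes the exponents, and it makes the existence of adaptive sets depend on $\log m$.

Some gaps remain. Our bounds differ by $k^{o(1)}$. The condition $k\le m^{1/32}$ has not been optimised and is stronger than the condition $k\le m^{1/3}$ in \cite{CKLN}. The upper bound is proved for $D\le m^{1/4}$, a range that contains all the transitions of the rate. Finally, the confidence sets use exhaustive search, and we do not know whether the rate $D^{-3/4}$ can be attained in polynomial time.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:structure}}
Let $\mathbb B$ be the Euclidean ball of radius $k$ in $\mathbb R^k$. A \emph{decoder} is a measurable map $f:\mathbb R^k\to\mathbb B$. For a probability measure $\mu$ on $\mathbb B$ and $\vs>0$, let $y=u+\vs z$ with independent $u\sim\mu$ and $z\sim N(0,I)$, and put
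$$\Gamma_\vs(\mu,f)=\E(u-f(y))(u-f(y))^T,\qquad\Gamma_\vs(\mu)=\E\operatorname{Cov}(u\,|\,y).$$
The next two lemmas are proved in Section \ref{sec:aux}.

\begin{Lemma}\label{lem:residual}
Let $u\sim\mu$ and $v\sim\nu$ be independent with values in $\mathbb B$, and let $\E\langle u,v\rangle^{q_*}\le2$ for an even $q_*\ge2$. For every integer $d\ge2$ and all $\vs,\vs'>0$,
$$\tr\big(\Gamma_\vs(\mu)\Gamma_{\vs'}(\nu)\big)\le C_d\big(k^{2/d}\vs\vs'+q_*^{-1+1/d}\big),$$
where $C_d$ depends only on $d$.
\end{Lemma}

\begin{Lemma}\label{lem:decoder}
For $k\ge2$, $q\ge4$ and $\vs>0$ there is a set $\mathcal D_\vs$ of decoders, with $\log|\mathcal D_\vs|\le Cqk^q\log k$, such that the following holds. For each probability measure $\hat\mu$ on $\mathbb B$ there are $f\in\mathcal D_\vs$ and a probability measure $\mu$ on $\mathbb B$ with
$$\Big\|\int u^{\otimes q}\,d(\mu-\hat\mu)\Big\|_F\le\tfrac12k^{-q},\qquad \Gamma_\vs(\hat\mu,f)\preceq\Gamma_\vs(\mu)+6k^{-4}I.$$
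\end{Lemma}

\noindent\textbf{Step I: Factorisation.}
The matrices in question have a $1/k$-net for $\|\cdot\|_\infty$ with at most $(3k)^{m^2}$ elements. As $m/k\le k^{-1/2}\|\Delta\|_F$, it suffices to treat the elements of the net, with $1/3$ in place of $1/2$.

Fix such a $\Delta$, and let $t\le1$ be the power of two with $t/2<\|\Delta\|_F^2/m^2\le t$. The singular value decomposition gives $\Delta=\mathsf U\mathsf V^T$ with $\mathsf U,\mathsf V\in\mathbb R^{m\times k}$ and $\|\mathsf U\|_F^2=\|\mathsf V\|_F^2\le m\sqrt{kt}$. Replace the rows of $\mathsf U$ and $\mathsf V$ that lie outside $\mathbb B$ by zero. Each factor has at most $mk^{-3/2}$ such rows. Afterwards $\|\mathsf U\mathsf V^T\|_\infty\le1$ still holds, and $\|\Delta-\mathsf U\mathsf V^T\|_F\le\sqrt2k^{-1/4}\|\Delta\|_F$. Let $\hat\mu,\hat\nu$ be the empirical distributions of the rows of $\mathsf U,\mathsf V$.

\smallskip\noindent\textbf{Step II: Decoding at two noise levels.}
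Put $\vs_s^2=\sqrt{kt}/H_s$ for $s=1,2$, so that $\vs_2^2\le\vs_1\vs_2\le tk^{-\delta/2}$. Let $q=2\lfloor\log m/(4\log k)\rfloor$, which is large when $C_\delta$ is. Lemma \ref{lem:decoder} at level $\vs_s$ gives $(f_s,\mu_s)$ for $\hat\mu$ and $(g_s,\nu_s)$ for $\hat\nu$. The $q$-th moment of $\langle u,v\rangle$ is the inner product of the two moment tensors, each of norm at most $k^q$. It is at most $1$ under $\hat\mu\otimes\hat\nu$, hence at most $2$ under every $\mu_s\otimes\nu_{s'}$.

Let $\mathcal Y_s=(\mathsf U+\vs_sZ_s,\mathsf V+\vs_sZ_s')$, with independent standard Gaussian matrices $Z_s,Z_s'$. Applying $f_s$ and $g_s$ row by row gives matrices $\bar{\mathsf U}_s,\bar{\mathsf V}_s$. Put $E_s=\mathsf U-\bar{\mathsf U}_s$ and $F_s=\mathsf V-\bar{\mathsf V}_s$. For $(s,s')\ne(1,1)$, Lemma \ref{lem:residual} with $d=\lceil8/\delta\rceil$ gives
$$m^{-2}\E\|E_sF_{s'}^T\|_F^2=\tr\big(\Gamma_{\vs_s}(\hat\mu,f_s)\Gamma_{\vs_{s'}}(\hat\nu,g_{s'})\big)\le C_d\big(tk^{-\delta/4}+q^{-1+\delta}\big)+48k^{-2}.$$
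This is at most $10^{-4}t$ if $C_\delta$ is large enough.

Let $P,Q$ project onto the column spaces of $\bar{\mathsf U}_1,\bar{\mathsf V}_1$, and let $G=\bar{\mathsf U}_2\bar{\mathsf V}_2^T$. We have $P^\perp\mathsf U=P^\perp E_1$ and $P^\perp\bar{\mathsf U}_2=P^\perp(E_1-E_2)$, and likewise for $\mathsf V$. Hence
$$P^\perp(\mathsf U\mathsf V^T-G)Q^\perp=P^\perp(E_1F_2^T+E_2F_1^T-E_2F_2^T)Q^\perp.$$
The squared Frobenius norm $W(\mathcal Y_1,\mathcal Y_2)$ of this matrix therefore has mean at most $10^{-3}tm^2$.

\smallskip\noindent\textbf{Step III: Random codebooks.}
For each $t$ and $s$ draw $\lceil e^{3mH_s}\rceil$ independent copies of $\vs_s(Z_s,Z_s')$. These codebooks do not depend on $\Delta$. The likelihood ratio of $\mathcal Y_s$ with respect to a codeword has second moment $\exp((\|\mathsf U\|_F^2+\|\mathsf V\|_F^2)/\vs_s^2)\le e^{2mH_s}$. By Cauchy--Schwarz, a set of probability at least $1/2$ for $\mathcal Y_s$ contains a given codeword with probability at least $e^{-2mH_s}/4$. It misses the whole codebook with probability at most $\exp(-e^m/4)$.

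Apply this first to $\{y_1:\E W(y_1,\mathcal Y_2)\le2\E W\}$. Then, for a codeword $y_1$ in that set, apply it to $\{y_2:W(y_1,y_2)\le4\E W\}$. By a union bound over the net, there are codebooks that contain, for every $\Delta$ in the net, a pair with $W\le\|\Delta\|_F^2/100$.

Let $\mathcal P$ and $\mathcal G$ consist of all $(P,Q)$ and all $G$ obtained from a value of $t$, two decoders and a codeword. There are $O(\log k)$ values of $t$, and $\log|\mathcal D_\vs|\le C\sqrt m\log m$. This gives the stated cardinalities.\qed

\subsection{Proof of Theorem \ref{thm:main}: upper bound}
Rescale so that $a+U\le1/2$. The set $\A(a,k)$ itself shows $\mathcal R\le C$, so we may assume $D\ge3$. Distribute the observed positions at random among disjoint sets $\Omega_0,\Omega_1,\Omega_2$, discarding some, so that $\Omega_s$ contains each position outside the earlier sets independently with probability $p/3$. From now on $p$ and $D$ stand for $p/3$ and $D/3$. With probability $1-e^{-cm}$ we have $|\Omega_0\cup\Omega_1|\le4mD$.

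\begin{Lemma}\label{lem:linear}
Let $\Omega$ contain each position outside a fixed set of size at most $4mD$ independently with probability $p$. Independently of $\Omega$, let $Z_\iota\in[-1,1]$ be independent with means $\Delta_\iota$. For a matrix $G$ and $w\ge1$, call $\iota$ heavy if $|G_\iota|>m^{-1}\|G\|_F\sqrt{D/w}$, and put
$$\hat\ell(G)=p^{-1}\sum_{\iota\in\Omega\ \mathrm{not\ heavy}}Z_\iota G_\iota.$$
With probability at least $1-3e^{-mw}$, the set $\Omega$ contains at most $6mw$ heavy positions and
$$|\hat\ell(G)-\langle\Delta,G\rangle|\le5m\|G\|_F\sqrt{w/D}.$$
\end{Lemma}
\begin{proof}
Use $m\|G\|_F\sqrt{w/D}$ as the unit. The heavy positions cause a bias of at most one unit. The excluded positions cause at most $2\sqrt{mD}\|G\|_F$, which is less than one unit since $4D^2\le m$. By Bernstein's inequality the deviation from the mean is at most $\sqrt2+4/3$ units, except with probability $2e^{-mw}$. The number of sampled heavy positions has mean at most $mw$, and Chernoff's bound applies.
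\end{proof}

\noindent\textbf{Step I: The centre.}
Apply the lemma on $\Omega_0$ with $Z=Y$, $w=5$ and $G=xy^T$, where $x,y$ range over a $1/4$-net of the unit sphere with at most $9^m$ points. Let $\hat M$ minimise $\max_{x,y}|\hat\ell(xy^T)-x^TAy|$ over $A\in\A(a,k_0)$. If $M\in\A(a,k_0)$, then with probability $1-e^{-cm}$,
\begin{equation}\label{pilot}
\|\hat M-M\|\le Cm/\sqrt D,\qquad\text{and so}\qquad\|\hat M-M\|_F^2\le Cm^2k_0/D.
\end{equation}
Now let $M\in\A(a,k)$ and condition on the sample $\Omega_0$. Put $\Delta=M-\hat M\in\A(1,2k)$, $\varrho=\|\Delta\|_F^2/m^2$ and $Z_\iota=\Delta_\iota+\epsilon_\iota$. The variable $Z_\iota$ is observed on $\Omega_1\cup\Omega_2$. We construct two upper confidence bounds for $\varrho$. The set $C_n$ is the ball around $\hat M$ given by the one with the better guarantee, intersected with $\A(a,k)$.

\smallskip\noindent\textbf{Step II: Four-cycles.}
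Let $t=m^{-4}\tr((\Delta\Delta^T)^2)$, so that $\varrho^2\le2kt$. With $\tilde Z=Z\one_{\Omega_1}$ put
$$\hat t=D^{-4}\sum_{i\ne i',\,j\ne j'}\tilde Z_{ij}\tilde Z_{i'j}\tilde Z_{i'j'}\tilde Z_{ij'}.$$
The bias comes from quadruples that have a repeated index or meet $\Omega_0$, and is at most $CD/m$. Pairs of cycles that share $r$ edges, spanning $r'$ vertices, contribute at most $Cm^{-r'}p^{-r}$ to the variance. Either $r=r'=4$ or $r'\ge r+1$, so the variance is at most $C(D^{-4}+m^{-1})$.

Since $D^4\le m$, we get $|\hat t-t|\le C/D^2$ with probability at least $1-\alpha/2$. Thus $(2k(\hat t+C/D^2)_+)^{1/2}$ is an upper confidence bound for $\varrho$. If $M\in\A(a,k_0)$, then \eqref{pilot} gives $t\le Ck_0/D^2$, and the bound is at most $C\sqrt{kk_0}/D$.

\smallskip\noindent\textbf{Step III: Parameters for the second bound.}
Write $k$ for $2k$, and let
$$\eps=k^{1/2+\delta}D^{-3/4}+C_\delta(\log k/\log m)^{1-\delta}.$$
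If $k$ is bounded or $\eps>\min(1,k/D)$, then \eqref{upper} already follows from Step II and $\mathcal R\le C$. Otherwise $D\le k^2$ and $\eps\ge1/k$. The choice
$$H_1=\frac{(D\eps)^2}{k\log k},\qquad H_2=D\eps$$
satisfies the conditions of Theorem \ref{thm:structure}. Let $\mathcal P,\mathcal G$ be the resulting families. We shall construct a statistic $\hat\varrho$ such that, with probability at least $1-\alpha/2$,
\begin{equation}\label{twosided}
\hat\varrho\le C(\varrho+\eps)\qquad\text{and}\qquad\varrho\le C(\hat\varrho+\eps).
\end{equation}
Together with \eqref{pilot}, this proves \eqref{upper}.

\smallskip\noindent\textbf{Step IV: Projections.}
For a projection $Q$ occurring in $\mathcal P$ let $J_Q=\{j:Q_{jj}\le k/(\eps m)\}$. Its complement has at most $\eps m$ elements. Let $S_i=\{j\in J_Q:(i,j)\in\Omega_1\}$. Let $I_Q$ be the set of rows $i$ for which the principal submatrix of $Q$ on $S_i$ has operator norm at most $8k\log k/(\eps m)$. Define
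$$W_Q=p^{-1}Z\one_{\Omega_1\cap(I_Q\times J_Q)},\qquad G_Q=W_QQ,\qquad \hat T(Q)=\hat\ell_2(G_Q)-5m\|G_Q\|_F\sqrt{11H_1/D}.$$
Here $\hat\ell_s$ is the estimator of Lemma \ref{lem:linear} on $\Omega_s$, with $w=11H_1$.

Apply the lemma on $\Omega_1$ to all the matrices $(\Delta Q)\one_{I\times J_Q}$, where $I$ is any set of rows. With probability $1-e^{-cm}$ its conclusions hold for all $I$ and $Q$, hence for $I=I_Q$. We have
$$\langle\Delta,G_Q\rangle=\hat\ell_1\big((\Delta Q)\one_{I_Q\times J_Q}\big)+\langle\Delta,W'Q\rangle,$$
where $W'$ is the restriction of $W_Q$ to at most $66mH_1$ heavy positions. By the definition of $I_Q$,
$$\|W'Q\|_F^2\le\frac{8k\log k}{\eps m}\cdot\frac{66mH_1}{p^2}=528\,\eps m^2.$$
Moreover $H_1/D\le\eps$, and the columns of $\Delta$ outside $J_Q$ have total squared norm at most $\eps m^2$. Writing $\Delta_i$ for the $i$-th row, we obtain for all $Q$
\begin{equation}\label{quad}
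\Big|\langle\Delta,G_Q\rangle-\sum_{i\in I_Q}|\Delta_iQ|^2\Big|\le Cm^2\sqrt{\varrho\eps}.
\end{equation}
Next apply the lemma on $\Omega_2$, conditionally on the earlier samples. With probability $1-e^{-cm}$, for all $Q$,
\begin{equation}\label{quad2}
0\le\langle\Delta,G_Q\rangle-\hat T(Q)\le Cm\|G_Q\|_F\sqrt{H_1/D}.
\end{equation}
In particular $\max_Q\hat T(Q)\le Cm^2(\varrho+\eps)$.

Now fix one $Q$. We use the matrix Chernoff bound \cite{Tropp}: a sum of independent positive semidefinite $k\times k$ matrices of norm at most $r$, whose mean has norm at most $p$, has norm larger than $x\ge ep$ with probability at most $k(ep/x)^{x/r}$. Apply it to $\sum_{j\in S_i}Qe_je_j^TQ$ on the range of $Q$, with $r=k/(\eps m)\ge p$. This gives $\PP(i\notin I_Q)\le1/k\le\eps$. Also
$$\E\|G_Q\|_F^2\le\|\Delta\|_F^2+p^{-1}m\tr Q\le m^2(\varrho+k/D).$$
Since $kH_1/D^2\le\eps^2$, Markov's inequality, \eqref{quad} and \eqref{quad2} show that with probability at least $1-\alpha/8$,
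\begin{equation}\label{quad3}
\|\Delta Q\|_F^2\le\hat T(Q)+Cm^2(\sqrt{\varrho\eps}+\eps).
\end{equation}
Transposition gives statistics $\hat T'(P)$ with the same properties for $\|P\Delta\|_F^2$.

\smallskip\noindent\textbf{Step V: Conclusion.}
For $(P,Q,G)\in\mathcal P\times\mathcal G$ let $\tilde G$ be $P^\perp GQ^\perp$ divided by its Frobenius norm, or zero if that norm vanishes. Lemma \ref{lem:linear} on $\Omega_1$ with $w=11H_2$ gives $|\hat\ell(\tilde G)-\langle\Delta,\tilde G\rangle|\le Cm\sqrt\eps$ for all triples, with probability $1-e^{-cm}$. Put
$$\hat\varrho=m^{-2}\max_{(P,Q,G)}\max\big\{\hat T'(P),\ \hat T(Q),\ \hat\ell(\tilde G)^2\big\}.$$
The first half of \eqref{twosided} follows. For the second half assume $\varrho\ge\eps$, and take the triple that Theorem \ref{thm:structure} assigns to $\Delta$. The distance from $P^\perp\Delta Q^\perp$ to the span of $\tilde G$ is at most $\|\Delta\|_F/2$. Therefore
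$$\tfrac34\varrho m^2\le\|P\Delta\|_F^2+\|\Delta Q\|_F^2+\langle\Delta,\tilde G\rangle^2\le Cm^2(\hat\varrho+\sqrt{\varrho\eps}+\eps)$$
by \eqref{quad3}, and \eqref{twosided} is proved.\qed

\subsection{Proof of Theorem \ref{thm:test}}
We join a prior on $H_0$ to a prior on $H_1$ by a path along which the law of the data hardly moves.

\smallskip\noindent\textbf{Step I: Error laws and building blocks.}
For $|\theta|\le1/8$ and $s\in[3/4,5/4]$ define a law $\pi_{\theta,s}$ on $\{*,0,\pm3/2\}$, where $*$ means unobserved, by
$$\pi_{\theta,s}(*)=1-p,\qquad\pi_{\theta,s}(\pm\tfrac32)=p\big(\tfrac29(\theta^2+s)\pm\tfrac\theta3\big),\qquad\pi_{\theta,s}(0)=p\big(1-\tfrac49(\theta^2+s)\big).$$
This is model \eqref{model} for an entry equal to $\theta$, with a centred error of variance $s$ and modulus at most $2$. Let $\Pi_{M,s}=\bigotimes_\iota\pi_{M_\iota,s}$. Direct substitution shows that
\begin{equation}\label{caloric}
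\pi_{\theta+x,\,s-x^2}=\pi_{\theta,s}+x\,\partial_\theta\pi_{\theta,s}.
\end{equation}

A \emph{block of order $h$} is a random sign matrix $\xi$ built from independent uniform variables. Row $i$ receives an index $\alpha_{ic}\in\{1,\dots,h\}$ and a sign $e_{ic}$ for each $c\in\{1,\dots,h^2\}$. Column $j$ receives a class $c_j\in\{1,\dots,h^2\}$ and signs $s_{j1},\dots,s_{jh}$. Then
$$\xi_{ij}=e_{ic_j}\,s_{j,\alpha_{ic_j}}.$$
For $h=1$ this is the outer product of two Rademacher vectors. With $R=h^3$ we can write $\xi_{ij}=R^{-1/2}\langle f_i,g_j\rangle$, where
$$f_i=\big(\sqrt h\,e_{ic}\one\{\alpha_{ic}=r\}\big)_{c,r},\qquad g_j=\big(h\,s_{jr}\one\{c_j=c\}\big)_{c,r}.$$
These vectors in $\mathbb R^R$ are independent and symmetrically distributed, with identity covariance and squared norm $R$. We give a block an amplitude $\eta>0$ and call $\lambda=D\eta^2/R$ its \emph{strength}.

Let $\mathcal C_l=D^{-l}\sum_O\prod_{\iota\in O}\partial/\partial M_\iota$, where $O$ runs over the cycles of length $2l$ in $K_{m,m}$. The following lemma, proved in Section \ref{sec:aux}, says that the effect of a block is determined, up to a small error, by the power sums $R\lambda^l$ with $l\ge2$.

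\begin{Lemma}\label{lem:flow}
There is an absolute constant $c_0>0$ such that the following holds for large $m$. Let $\xi$ be a block with $R\le k\le m^{1/32}$ and $\lambda h\le c_0$, and let $0\le L\le\log(ek)$ be an integer. Let $\Theta$ be a fixed matrix with $\|\Theta\|_\infty+\eta\le1/8$, and let $s,s-\eta^2\in[3/4,5/4]$. The signed measure
$$\mathcal E=\eta\frac{\partial}{\partial\eta}\Pi_{\Theta+\eta\xi,\,s-\eta^2}-\sum_{l=2}^{L+1}2lR\lambda^l\,(\mathcal C_l\Pi)_{\Theta+\eta\xi,\,s-\eta^2}$$
satisfies $\|\mathcal E\|_1\le Cmk\sqrt\lambda$ for every value of $\xi$, and
$$\|\E_\xi\mathcal E\|_1\le C\big(R\lambda^2e^{-L}+\eta^4\lambda^2+\sqrt\lambda\,k^{14}m^{-1/2}\log^6m\big).$$
\end{Lemma}

\noindent\textbf{Step II: A path with constant power sums.}
Let $a'=\min(a,1/8)$. Choose $\varkappa\le c_0/2$ small in terms of $a'$, and then $v_0$ small in terms of $\varkappa$. Put $\tau=vD\psi/k$, so that
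\begin{equation}\label{tau}
\tau\le v\sqrt{N/k}/\log^2(eN)\le v.
\end{equation}
Take $h=\lfloor\min\{(k/2)^{1/3},c_0/\tau\}\rfloor$ in case (a), and $h=1$ in case (b). We use $J=\lfloor k/(2h^3)\rfloor$ \emph{main blocks} of order $h$, all of strength $t\in[0,\tau]$. The number $K=Jh^3$ lies in $[k/4,k/2]$.

If $N<4$, put $L=0$ and use no other blocks. Otherwise put $L=\lceil\log N\rceil$ and $\beta=\varkappa/L^2$. For $j=1,\dots,L$ add $N_j=\lceil N/(4j^2)\rceil$ \emph{masking blocks} of order one and strength $x_j(t)$. Their total number is at most $N\le k_0$. All blocks are independent. The strengths solve
\begin{equation}\label{ode}
x_j(0)=\beta j^2,\qquad N_jx_j\dot x_j=-Kt\,w_j,\qquad w_j=\prod_{i\ne j}\frac{t-x_i}{x_j-x_i}.
\end{equation}
By \eqref{tau}, $t\le v\beta/\varkappa\le\beta/2$. As long as $|x_i-\beta i^2|\le\beta/4$ for all $i$,
$$|w_j|\le\prod_{i\ne j}\frac{i^2+1/4}{|i^2-j^2|-1/2}\le C\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2C(L!)^2}{(L-j)!(L+j)!}\le2C,$$
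because $\sum_{i\ne j}|i^2-j^2|^{-1}\le4$. Hence $N_j|\dot x_j|\le CKt/(\beta j^2)$, and
\begin{equation}\label{length}
\int_0^\tau|\dot x_j|\,dt\le\frac{CK\tau^2}{N\beta}\le\frac{Cv^2\beta}{\varkappa^2}<\frac\beta4.
\end{equation}
So the solution stays in this region and exists on all of $[0,\tau]$. Lagrange interpolation gives $\sum_jw_jx_j^{l-2}=t^{l-2}$ for $2\le l\le L+1$. Therefore
\begin{equation}\label{sums}
Kt^l+\sum_jN_jx_j(t)^l\quad\text{does not depend on }t,\qquad 2\le l\le L+1.
\end{equation}
Enumerate all blocks as $\xi_r$, with amplitudes $\eta_r(t)$ and strengths $\lambda_r(t)$. Put
$$M(t)=\sum_r\eta_r(t)\xi_r,\qquad s(t)=1-\sum_r\big(\eta_r(t)^2-\eta_r(0)^2\big).$$
Since $\sum_jN_j|x_j(t)-x_j(0)|\le CKt^2/\beta\le Kt/2$, we have $1-s(t)\in[\frac12Kt/D,\frac32Kt/D]$. Thus $\sigma_1^2=s(\tau)$ lies in the stated interval.

\smallskip\noindent\textbf{Step III: The endpoints lie in the hypotheses.}
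We claim that $\eta_r\le a'/4$, that $\sum_r\eta_r^2\le1$, and that the event $\mathcal B=\{\sup_t\|M(t)\|_\infty\le a'/2\}$ has probability at least $1-m^{-3}$.

In case (a) we have $N^2\le D$. The masking amplitudes sum to at most $N\sqrt{2\varkappa/D}\le\sqrt{2\varkappa}$. The square of the sum of the main amplitudes is at most
$$\frac{K^2\tau}{h^3D}\le C\Big(\frac{k\tau}D+\frac{k^2\tau^4}D\Big)\le C\Big(v+\frac{v^4N^2}{D}\Big)\le Cv.$$
So the claim holds, with $\PP(\mathcal B)=1$.

In case (b) each entry of $M(t)$ is a Rademacher sum of variance $\sum_r\eta_r^2\le(v+2\varkappa)/\log m$. Also $\|M(t)-M(t')\|_\infty\le Ck^2|t-t'|^{1/2}$. Hoeffding's inequality, with a union bound over the entries and a grid of mesh $1/m$, proves the claim.

The ranks of $M(0)$ and $M(\tau)$ are at most $k_0$ and $k$. The main blocks of $M(\tau)$ sum to $\sqrt{\tau/D}\,FG^T$, where the rows of $F,G\in\mathbb R^{m\times K}$ are the concatenated vectors $f_i$ and $g_j$. Hoeffding's inequality, applied entry by entry, shows that
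\begin{equation}\label{gram}
\|m^{-1}F^TF-I\|\le\tfrac12\quad\text{and}\quad\|m^{-1}G^TG-I\|\le\tfrac12
\end{equation}
hold with probability at least $1-4k^2e^{-m/(8k^4)}$. On this event $FG^T$ has $K$ singular values of size at least $m/2$. The masking blocks have total rank at most $k_0$, so
$$\|M(\tau)-\A(a,k_0)\|_F^2\ge(K-2k_0)\frac{m^2\tau}{4D}\ge\frac{v\psi m^2}{32}.$$

\noindent\textbf{Step IV: The length of the path.}
Let $P_t=\E[\one_{\mathcal B}\Pi_{M(t),s(t)}]$. Let $\mathcal E_r$ be the measure of Lemma \ref{lem:flow} for block $r$, with $\Theta_r=M(t)-\eta_r\xi_r$ and $s=s(t)+\eta_r^2$. By \eqref{sums} the cycle terms cancel when we sum over the blocks, so
$$\dot P_t=\sum_r\frac{\dot\lambda_r}{2\lambda_r}\,\E[\one_{\mathcal B}\mathcal E_r].$$
The event $\mathcal B_r=\{\|\Theta_r\|_\infty\le3a'/4\}$ contains $\mathcal B$ and is independent of $\xi_r$. Replacing $\mathcal B$ by $\mathcal B_r$ changes the expectation by at most $Ck\sqrt{\lambda_r}/m^2$ in norm. We can then condition on the other blocks and apply the lemma.

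Integrate over $t$. The first two terms of its bound contribute at most $C(K\tau^2e^{-L}+\tau^2)\le Cv^2$ for the main blocks, by \eqref{tau}. For the masking blocks they contribute at most $Cv^2(Ne^{-L}+1)\le Cv^2$, by \eqref{length}. The third term contributes at most $Ck^{15}m^{-1/2}\log^6m=o(1)$ in total. Hence $\|P_\tau-P_0\|_1\le Cv^2+o(1)$. By Step III, $P_0$ and $P_\tau$ are within $o(1)$ of mixtures over $H_0$ and $H_1$. The theorem follows.\qed

\subsection{Proof of Theorem \ref{thm:main}: lower bound}
We first show $\mathcal R\ge c\min(1,k_0/D)$. Take matrices with entries $\pm\eta$ that consist of $k_0$ groups of identical columns, of nearly equal sizes, and let $M_{ij}+\epsilon_{ij}\in\{\pm1\}$. The Varshamov--Gilbert lemma gives $e^{cmk_0}$ of them at mutual distances at least $c\eta m$. Their Kullback--Leibler divergences are at most $CmD\eta^2$. Let $\eta^2$ be a small multiple of $\min(1,k_0/D)$. By Fano's inequality \cite[Chapter 2]{Tsy}, no procedure identifies each of these matrices with probability $1/3$. A confidence set of smaller diameter would do so with probability $1-2\alpha>1/3$.

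This proves \eqref{lower} when $k_0>k/16$. Otherwise, suppose that $C_n$ is admissible in the definition of $\mathcal R$ for some $t<v\psi/32$. Accept $H_0$ when $C_n$ meets $\A(a,k_0)$ and $|C_n|_F^2\le m^2t$. The error probabilities sum to at most $3\alpha$, which contradicts Theorem \ref{thm:test} for a small fixed $v$ and large $m$. So $\mathcal R\ge c\psi$ in both cases. Case (a) gives
$$\mathcal R\ge c\min\Big\{1,\frac{\sqrt{kk_0}}{D\log^2(ek_0)},\frac{\sqrt k}{D^{3/4}\log^2(ek_0)}\Big\}.$$
If $k_0\le D/\log m$, case (b) gives $\mathcal R\ge c\min\{1/\log m,\sqrt{kk_0}/(D\log^2(ek_0))\}$. If $k_0>D/\log m$, the same bound follows from the first paragraph. The three bounds together imply \eqref{lower}.\qed

\section{Auxiliary results}\label{sec:aux}
\subsection{Proof of Lemma \ref{lem:residual}}
\noindent\textbf{Step I: Correlated channels.}
Let $\tau=\vs\vs'$. For $|s|\le1/\tau$ let $z,z'$ be jointly Gaussian standard vectors with $\E zz'^T=\tau sI$, independent of $(u,v)$. Put $y=u+\vs z$ and $y'=v+\vs'z'$. Given $y,y'$, draw $u^1,u^2,\dots$ and $v^1,v^2,\dots$ independently from the two posteriors. The first posterior is proportional to $\exp(\langle y,x\rangle/\vs^2-|x|^2/(2\vs^2))\mu(dx)$, and the second is defined in the same way from $y',\vs',\nu$.

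Write $\E_s$ for the expectation, $X_{ij}=\langle u^i,v^j\rangle$, $X=X_{11}$ and $m_q(s)=\E_sX^q$. For each $s$ all the $X_{ij}$ have the same law. At $s=0$ it is the law of $\langle u,v\rangle$, so $\E_0|X|^r\le2$ for $r\le q_*$.

We have $\frac d{ds}\E g(z,z')=\tau\sum_i\E\,\partial_{z_i}\partial_{z_i'}g$ for smooth $g$ with bounded derivatives. Differentiating the posteriors gives, for any bounded function $\phi$ of $u^1,\dots,u^l,v^1,\dots,v^l$,
\begin{equation}\label{replica}
\frac d{ds}\E_s\phi=\E_s[\phi\,\Xi_l],\qquad\Xi_l=\Big\langle\sum_{i\le l}u^i-lu^{l+1},\ \sum_{j\le l}v^j-lv^{l+1}\Big\rangle.
\end{equation}
Since $\E\,u^1(u^1-u^2)^T=\Gamma_\vs(\mu)$, the quantity to be bounded is $m_1'(0)$.

Next, $m_q(s)=\E\langle A(z),A'(z')\rangle$, where $A(z)=\E[(u^1)^{\otimes q}|z]$ and $A'(z')=\E[(v^1)^{\otimes q}|z']$ have norm at most $k^q$. Expanding in Hermite polynomials gives $m_q(s)=\sum_jc_j(\tau s)^j$ with $\sum_j|c_j|\le k^{2q}$. So the Taylor polynomial $p_q$ of $m_q$ of degree $dq$ satisfies
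\begin{equation}\label{taylor}
|m_q(s)-p_q(s)|\le1\qquad\text{for }|s|\le S_*:=k^{-2/d}/\tau.
\end{equation}

\noindent\textbf{Step II: Three inequalities.}
For even $q$ with $(d+1)q\le q_*$ put $F(q,S)=\sup\{m_q(s):|s|\le\min(S,S_*)\}$.

The variable $\Xi_l$ is a linear combination of the $X_{ij}$ whose coefficients have absolute sum $4l^2$. By \eqref{replica} and H\"older's inequality, $|m_q^{(j)}(0)|/j!\le2\cdot4^jj!\le2(4dq)^j$ for $j\le dq$. With \eqref{taylor} this gives
\begin{equation}\label{i}
F\big(q,1/(8dq)\big)\le5.
\end{equation}
By Chebyshev's extremal property, a polynomial of degree $r$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2K)^r$ on $[-K,K]$, for $K\ge1$. Hence
\begin{equation}\label{ii}
F(q,KS)\le1+(2K)^{dq}\big(F(q,S)+1\big).
\end{equation}
Finally, \eqref{replica} and H\"older's inequality give $|\frac d{ds}\E_s|X|^r|\le4\E_s|X|^{r+1}$. Integrating this $q$ times yields, whenever $F(2q,S)$ is defined,
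\begin{equation}\label{iii}
F(q,S)\le2e^{4S}+(4eS/q)^qF(2q,S).
\end{equation}

\noindent\textbf{Step III: Iteration.}
Let $K=2^{2d-1}$ and $B=27(2K)^{2d}$. Suppose that $F(2q,S/K)\le3^{2q}$ and $S\le q/(4eB)$. Then \eqref{ii} gives $F(2q,S)\le B^q$, and \eqref{iii} gives $F(q,S)\le3^q$.

Let $w\ge1$ be the largest integer with $(d+1)2^{dw}\le q_*$. If there is none, the lemma follows from $m_1'(0)\le4\E_0X^2\le8$. Put $q_l=2^{dw-l}$ and $S_l=K^l/(4eBq_0)$ for $0\le l\le w$. Then $S_l\le q_l/(4eB)$, with equality at $l=w$. By \eqref{i}, $F(q_0,S_0)\le3^{q_0}$, so by induction $F(q_w,S_w)\le3^{q_w}$.

Thus $|m_1|\le3$ and $|p_1|\le4$ for $|s|\le\min(S_w,S_*)$. Bernstein's inequality for polynomials of degree $d$ gives
$$m_1'(0)=p_1'(0)\le4d/\min(S_w,S_*).$$
Since $S_w=q_0^{1-1/d}/(4eB)$ and $q_0\ge q_*/((d+1)2^d)$, the lemma follows.\qed

\subsection{Proof of Lemma \ref{lem:decoder}}
The tensors $\int u^{\otimes q}d\mu$ lie in a ball of radius $k^q$ in dimension $k^q$. Cover it by at most $(12k^{2q})^{k^q}$ closed balls of radius $k^{-q}/4$. Each ball defines a convex, weakly compact class $\mathcal K$ of measures, and we keep the nonempty classes. Put $\zeta=k^{-4}$ and $\mathcal L=\{\Lambda\succeq0:\tr\Lambda=1\}$. Choose a $\zeta/(4k^2)$-net $\mathcal L'$ of $\mathcal L$ in operator norm, with $\log|\mathcal L'|\le Ck^2\log k$.

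We drop the index $\vs$. The matrix $\Gamma(\mu,f)$ has trace at most $4k^2$. It is continuous and affine in $\mu$, and convex in $f$ for the semidefinite order. Its least value over $f$ is $\Gamma(\mu)$, which is therefore concave in $\mu$.

We use Fan's minimax theorem \cite{Fan}: infimum and supremum commute for a function that is convex in the minimising variable, and concave and continuous in a maximising variable ranging over a compact convex set. For each $\mathcal K$ and each $\Lambda'\in\mathcal L'$ it gives a decoder $f_{\mathcal K,\Lambda'}$ with
$$\sup_{\mu\in\mathcal K}\tr\Lambda'\Gamma(\mu,f_{\mathcal K,\Lambda'})\le\sup_{\mu\in\mathcal K}\tr\Lambda'\Gamma(\mu)+\zeta.$$

Let $\hat\mu\in\mathcal K$. Let $\mathcal S$ be the convex hull of the matrices $\Gamma(\hat\mu,f_{\mathcal K,\Lambda'})-\Gamma(\mu)$ with $\Lambda'\in\mathcal L'$ and $\mu\in\mathcal K$. For every $\Lambda\in\mathcal L$, some $S\in\mathcal S$ has $\tr\Lambda S\le4\zeta$. By the minimax theorem again, some $S\in\mathcal S$ satisfies $S\preceq5\zeta I$. By Carath\'eodory's theorem it is a convex combination of $k^2$ of the generating matrices. Using concavity, we get
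$$\sum_{i\le k^2}w_i\Gamma(\hat\mu,f_{\mathcal K,\Lambda_i})\preceq\sum_iw_i\Gamma(\mu_i)+5\zeta I\preceq\Gamma(\mu)+5\zeta I,\qquad\mu=\sum_iw_i\mu_i\in\mathcal K.$$
Round $w$ to a point $w'$ of a $\zeta/(4k^2)$-net of the simplex in $\ell_1$. By convexity, $f=\sum_iw_i'f_{\mathcal K,\Lambda_i}$ satisfies $\Gamma(\hat\mu,f)\preceq\Gamma(\mu)+6\zeta I$. For each class there are at most $\exp(Ck^4\log k)$ decoders of this form.\qed

\subsection{Proof of Lemma \ref{lem:flow}}
Put $X=\eta\xi$, $A=48$, $y=8Ap$ and $c_0=1/(128A)$. For a set $H$ of edges write $X^H=\prod_{\iota\in H}X_\iota$. Call $H$ \emph{even} if all its vertex degrees are even.

\smallskip\noindent\textbf{Step I: A conditioned second moment.}
Let $\mathcal F$ be the event \eqref{gram} for the single block $\xi$. On $\mathcal F$ we have $\|\xi\|^2\le4m^2/h^3$, and each class $J_c=\{j:c_j=c\}$ has at most $2m/h^2$ elements. Primes denote an independent copy. We claim that
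\begin{equation}\label{second}
\E\Big[\one_{\mathcal F}\one_{\mathcal F'}\prod_\iota(1+yX_\iota X'_\iota)\Big]\le e^{h^4/8}.
\end{equation}
Put $x=y\eta^2\le h^2/(4m)$. The product is positive and at most $e^{x\langle\xi,\xi'\rangle}$. Fix $\xi'$ in $\mathcal F'$, fix classes of the above sizes, and drop the rest of the condition $\mathcal F$. Let $S_{icr}=\sum_{j\in J_c}\xi'_{ij}s_{jr}$, so that $|xS_{icr}|\le1/2$. Averaging over the row variables of $\xi$ gives
$$\prod_{i,c}\frac1h\sum_{r\le h}\cosh(xS_{icr})\le\exp\Big(\frac{x^2}h\sum_{i,c,r}S_{icr}^2\Big).$$
For a Rademacher vector $s$ and $\gamma\|B\|^2\le1/4$, Gaussian linearisation gives $\E e^{\gamma|Bs|^2}\le\det(I-2\gamma B^TB)^{-1/2}\le e^{2\gamma\|B\|_F^2}$. Apply this for each pair $(c,r)$, with $\gamma=x^2/h$ and with $B$ the submatrix of $\xi'$ on the columns $J_c$. The result is at most $e^{2x^2m^2}\le e^{h^4/8}$, which proves \eqref{second}.

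\smallskip\noindent\textbf{Step II: An algebra of densities.}
All densities are taken with respect to $\Pi_{\Theta,s}$. Let $\chi_\iota=\partial_\theta\pi/\pi$ and $\omega_\iota=\partial^2_\theta\pi/\pi$, evaluated at $(\Theta_\iota,s)$ and at the $\iota$-th observation. Consider formal polynomials $f=\sum f(H,F)\chi^H\omega^F$, where $H,F$ are disjoint edge sets. Such a monomial has support $H\cup F$ and degree $|H|+|F|$. The product $\diamond$ multiplies monomials whose supports have no common edge, and is zero on other pairs. Put $|f|_z^2=\sum f(H,F)^2z^{|H|+|F|}$. By Cauchy--Schwarz,
\begin{equation}\label{prod}
|f\diamond g|_{z}\le|f|_{2z}|g|_{2z}.
\end{equation}
By \eqref{caloric}, the density of $\Pi_{\Theta+X,s-\eta^2}$ is $\phi=\prod_\iota(1+X_\iota\chi_\iota)$. Each observed atom has mass at least $p/8$, and the first two $\theta$-derivatives of that mass are at most $p$ in modulus. So under $\Pi_{\Theta+X,s-\eta^2}$ the variables $\chi_\iota/(1+X_\iota\chi_\iota)$ and $\omega_\iota/(1+X_\iota\chi_\iota)$ are centred, with second moments at most $24p$. Monomials in these variables with different supports are orthogonal, and a support of size $r$ carries $2^r$ monomials. The same argument applies with $X=0$. Therefore
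\begin{equation}\label{Lone}
\|f\diamond\phi\|_{L^1}\le|f|_{Ap},\qquad\|f\|_{L^1}\le|f|_{Ap}.
\end{equation}
For a cycle $O$ of length $2l$ we have $\E X^O=R(\lambda/D)^l$. Since $\partial_\theta\pi$ is affine in $\theta$ and does not depend on $s$, the density of $\mathcal E$ is $\varphi\diamond\phi$, where
$$\varphi=\sum_\iota X_\iota\chi_\iota-\sum_{|O|\le2L+2}|O|\,\E[X^O]\prod_{\iota\in O}(\chi_\iota+X_\iota\omega_\iota).$$
There are at most $m^{2l}$ cycles of length $2l$. Hence $|\varphi|_{Ap}\le C(m\eta+R\lambda^2)\le Cmk\sqrt\lambda$, which is the first claim.

\smallskip\noindent\textbf{Step III: Cumulants.}
The polynomial $\E\phi$ has constant term one, so it is $\diamond$-invertible. Define $\Lambda$ by $\E[\varphi\diamond\phi]=\Lambda\diamond\E\phi$. As $\phi$ is the $\diamond$-exponential of $\sum_\iota X_\iota\chi_\iota$, we have
$$\E[X^F\phi]=\Big(\sum_H\kappa(F;H)\chi^H\Big)\diamond\E\phi,$$
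where $\kappa(F;H)$ is the joint cumulant of the single variable $X^F$ and the variables $(X_\iota)_{\iota\in H}$. Let $\kappa(H)$ be the joint cumulant of $(X_\iota)_{\iota\in H}$. Then
\begin{equation}\label{Lambda}
\Lambda=\sum_{H\neq\emptyset}|H|\kappa(H)\chi^H-\sum_{|O|\le2L+2}|O|\,\E[X^O]\sum_{F\subset O}\ \sum_{H\cap O=\emptyset}\kappa(F;H)\,\omega^F\chi^{(O\setminus F)\cup H}.
\end{equation}
Changing the sign of a row or a column preserves the law of $X$, and edge sets with no common vertex carry independent variables. So $\kappa(H)=0$ unless $H$ is even and connected. Likewise $\kappa(F;H)=0$ unless $F\cup H$ is even and every component of $H$ touches $F$. Every support $S$ that occurs in $\Lambda$ is therefore connected, with all degrees at least two.

Suppose first that $S$ is a cycle. The monomials $\chi^S$ with $|S|\le2L+2$ cancel in \eqref{Lambda}. The longer cycles have total $|\cdot|_y$-norm at most $\sum_{l\ge L+2}2lR(8A\lambda)^l\le CR\lambda^2e^{-L}$. The only other terms are $-|O|(\E X^O)^2\omega^O$. Their total norm is at most
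$$\sum_{l\ge2}2lR^2(\lambda/D)^l(8A\lambda)^l\le CR^2\lambda^4/D^2=C\eta^4\lambda^2.$$

Now suppose that $S$ has $r$ edges and $r-x$ vertices, with $x\ge1$. Cutting $S$ at its vertices of degree at least three splits it into at most $3x$ paths. Every even subset of $S$ is a union of these paths. Averaging over the interior vertices of a path with $j$ edges leaves $(\lambda/D)^{j/2}$ times an inner product of two vectors of squared norm $R$. In the formula expressing cumulants by moments, only partitions into even sets contribute. Their weights have absolute sum at most $(3x)^{3x}$, a bound for the number of ordered partitions of $3x$ objects. Hence, with $F=\emptyset$ for $\kappa(H)$, each cumulant has modulus at most $(3xR)^{3x}(\lambda/D)^{(|F|+|H|)/2}$. The graph $S$ contains at most $2^{3x}$ cycles. So each coefficient of $\Lambda$ with support $S$ has modulus at most
$$2rR(6xR)^{3x}(\lambda/D)^{r/2}.$$

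Let $T=\lceil C_1k^{4/3}\log m\rceil$, with $C_1$ a large absolute constant. For $r\le T$ there are at most $2\cdot8^rm^{r-x}T^{2x+2}$ monomials with these parameters: choose a plane spanning tree, the side of its root, its labels, the other $x+1$ edges, and $\chi$ or $\omega$ on each edge. Their total squared $|\cdot|_y$-norm is at most
$$\sum_{r\ge1}(64A\lambda)^r\sum_{x\ge1}\big((6TR)^{12}/m\big)^x\le C\lambda\,k^{28}m^{-1}\log^{12}m.$$
Write $\Lambda_{\le T}$ for the part of $\Lambda$ of degree at most $T$. We have shown that
\begin{equation}\label{low}
|\Lambda_{\le T}|_y\le C\big(R\lambda^2e^{-L}+\eta^4\lambda^2+\sqrt\lambda\,k^{14}m^{-1/2}\log^6m\big)\le Ck\sqrt\lambda.
\end{equation}
By \eqref{Lone}, $\|\Lambda_{\le T}\diamond\E\phi\|_{L^1}$ obeys the same bound.

\smallskip\noindent\textbf{Step IV: The remainder.}
It remains to bound $\E\rho$ in $L^1$, where $\rho=(\varphi-\Lambda_{\le T})\diamond\phi$. By the definition of $\Lambda$, $\E\rho$ has no terms of degree at most $T$. Hence
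\begin{equation}\label{rem}
\E\rho=(\E\one_{\mathcal F}\rho)_{>T}+\E\one_{\mathcal F^c}\rho-\E\one_{\mathcal F^c}\rho_{\le T}.
\end{equation}
By \eqref{Lone}, \eqref{low} and a count of monomials, both $\rho$ and $\rho_{\le T}$ have $L^1$-norm at most $\sqrt\lambda\,m^{CT}$ for every $\xi$. We have $\PP(\mathcal F^c)\le4k^2e^{-m/(8k^4)}$ and $T\log m=o(m/k^4)$. So the last two terms of \eqref{rem} have norm at most $\sqrt\lambda/m$.

For any bounded function $V$ of $\xi$, \eqref{second} gives
$$|\E\one_{\mathcal F}V\phi|_y^2=\E\Big[\one_{\mathcal F}\one_{\mathcal F'}VV'\prod_\iota(1+yX_\iota X'_\iota)\Big]\le\|V\|_\infty^2e^{h^4/8}.$$
The polynomial $\varphi$ has at most $m^{C(L+1)}$ monomials, of degree at most $2L+2$, with coefficients bounded by $Ck\sqrt\lambda$. Apply \eqref{prod} to each of them and to $\Lambda_{\le T}$. This gives $|\E\one_{\mathcal F}\rho|_{4Ap}\le\sqrt\lambda\,m^{C(L+1)}e^{h^4}$. The first term of \eqref{rem} therefore has $L^1$-norm at most
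$$2^{-T}\sqrt\lambda\,m^{C(L+1)}e^{h^4}\le\sqrt\lambda/m,$$
because $h^4\le k^{4/3}$, $L\le\log(ek)$ and $C_1$ is large. Together with \eqref{low}, this proves the lemma.\qed

\end{document}
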